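# CVaR and Robustness in Markov Chains: Two Bits of Adversary Memory Are Necessary and Sufficient for a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow, Tamar, Mannor and Pavone (2015) interpret the conditional value-at-risk (CVaR) at level $1/\eta$ as the worst expected cost under transition perturbations whose product along every trajectory is at most $\eta$. The identity holds for an adversary that remembers the whole trajectory, but it is stated for one that remembers nothing. We determine how many bits of memory it needs in order to hold up to a constant factor. We consider finite Markov chains with a finite horizon, nonnegative costs and time-dependent perturbations. Without memory, the worst-case ratio of CVaR to the robust cost is exactly $\eta$. With one bit it is $\Theta(\log\eta)$, and the lower bound comes from critical percolation on a tree. With two bits it is at most an absolute constant, independent of the budget, the horizon and the number of states. The last result rests on a counting theorem: in an acyclic Markov chain, three guesses per state suffice to track an exact running count, with a failure exponent that is on average linear in the count.

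## 1 Introduction

A risk-sensitive planner penalizes bad outcomes of a known model. A robust planner guards against errors in the model itself. Chow et al. [3, Proposition 1] connect the two. They let an adversary multiply each transition probability by a factor $\delta_t(x_t\mid x_{t-1})$, subject to a budget $\eta$ on the product of the factors along a trajectory. They state that the worst expected cost equals the CVaR at level $1/\eta$.

Their proof identifies such products with arbitrary densities bounded by $\eta$. This is valid if the factors may depend on the entire history. A Markov perturbation, however, cannot tell whether it has already spent its budget. This matters for the interpretation, because a modeling error is usually understood as a wrong transition matrix, or perhaps a hidden regime with a few modes. In this paper we ask how much memory the errors must have for CVaR to describe their effect.

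*Literature review*: Robust Markov decision processes (MDPs) with rectangular uncertainty [9, 11] are related to iterated risk measures by Osogami [12]. Budgets on the number of deviations are studied by Mannor et al. [10]. Hau et al. [6] refute the optimality of the dynamic program in [3], and Godbout and Durand [4] analyze that failure. These two works concern the decision maker, whereas our question arises even with a single action. Godbout et al. [5] implement the adversary of [3] and let it observe its remaining budget, which is a real-valued memory. Closest in spirit are Iancu et al. [8], who study multiplicative approximations of static risk measures by nested ones. They work on scenario trees, where the whole history is available. Wang [14] proves memory lower bounds for deterministic approximate counting on all inputs, whereas our counters need only succeed on a suitable fraction of the trajectories. We know of no earlier bounds comparing CVaR with budgeted adversaries of bounded memory.

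*Contributions*: After an elementary counterexample to the memoryless identity, we make two contributions. First, we construct chains on which every one-bit adversary falls short of CVaR by a factor of order $\log\eta$, and we show that this order is the worst possible. Second, we prove that two bits reach CVaR up to an absolute constant. A counter that follows the accumulated cost to the required precision would naturally use about $\log\eta$ states. We show that the state of the chain, together with the time, can store almost all of this counter. The constant we obtain is very large.

*Organization*: Section 2 states the problem and the main theorem. Section 3 presents the lower bound, and Section 4 the counting theorem behind the upper bound. Section 5 lists open questions. All proofs are in the appendix.

## 2 Preliminaries, Problem Formulation, and Main Result

### 2.1 Conditional Value-at-Risk

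Throughout, $\eta\ge1$ and $\alpha=1/\eta$. We use the two standard representations [13]
$$\mathrm{CVaR}_\alpha(C)=\min_w\{w+\eta\,\mathbb E(C-w)^+\}=\max\{\mathbb E[\xi C]:0\le\xi\le\eta,\ \mathbb E\xi=1\}.\tag{1}$$

### 2.2 Perturbations with Memory

Let $x_0,\dots,x_T$, with $T\ge1$, be a Markov chain on a finite set, with fixed $x_0$ and transition matrices $P_t$. The total cost is $C=\sum_t c_t(x_t)$, where $c_t\ge0$. Discounting is absorbed into $c_t$. A *node* is a pair $z=(t,x)$ visited with positive probability, and $c(z)=c_t(x)$.

An *$m$-state perturbation* has a memory $s_t\in\{1,\dots,m\}$, with fixed $s_0$ and updates $s_t=f_t(s_{t-1},x_{t-1},x_t)$. It replaces the transition probabilities by
$$P_t(x_t\mid x_{t-1})\,\delta_t(x_t\mid x_{t-1},s_{t-1}),$$
which must again be stochastic. It must satisfy $\prod_t\delta_t\le\eta$ on every trajectory of positive nominal probability.

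Let $R_m$ be the supremum of the expected cost over these perturbations. The robust cost in [3] is $R_1$. By (1),
$$\mathbb EC\le R_1\le R_2\le\dots\le\mathrm{CVaR}_\alpha(C)\le\eta\,\mathbb EC.$$
We study
$$\rho_m(\eta)=\sup\frac{\mathrm{CVaR}_\alpha(C)}{R_m},$$
where the supremum is over all such chains, horizons and costs with $\mathbb EC>0$. Proposition 1 of [3] asserts that $\rho_1=1$.

### 2.3 Main Result

**Theorem 1 (Memory and Robustness).** *There are absolute constants $c>0$ and $K<\infty$ such that, for every $\eta\ge1$:*

1. *(No memory.)* $\rho_1(\eta)=\eta$.
2. *(One bit.)* $c\ln\eta\le\rho_2(\eta)\le2+\ln\eta$.
3. *(Two bits.)* $\rho_4(\eta)\le K$.

The theorem has a direct consequence for finite-horizon MDPs with nonnegative costs. Among deterministic Markov policies, a CVaR-optimal policy is within a factor $K$ of optimal against two-bit adversaries, and conversely. Against smaller adversaries it can be worse than optimal by any factor below $\rho_m(\eta)$. To see this, offer a choice between a nearly extremal chain and a sure cost slightly below its CVaR.

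**Remark.** For $\eta>1$, no finite $m$ gives $\rho_m=1$. Take the chain $0,X,0,Y$ with cost $X+Y$, where $X,Y$ are independent with full support on $\{0,\dots,m+1\}$ and $\mathbb P(X+Y>m+1)=\alpha$. The unique maximizer in (1) conditions on this event, which requires $m+1$ different laws for $Y$. Since $R_m$ is attained by compactness, $R_m<\mathrm{CVaR}_\alpha(C)$.

## 3 A Lower Bound for One Bit

It is convenient to replace perturbations by tests. An *$m$-state test* has a memory as above. It may reject at step $t$, depending on $(t,s_{t-1},x_{t-1},x_t)$. We identify the test with the indicator $\varphi$ that it never rejects.

**Lemma 2 (Perturbations and Tests).**

1. *Every $m$-state test satisfies $\mathbb E[\varphi C]\le R_m\max\{\alpha,\mathbb E\varphi\}$.*
2. *The likelihood ratio of every $m$-state perturbation is a constant $\kappa\le\eta$ times an average of $m$-state tests.*

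Our example explores a random tree. Take the complete $d$-ary tree with $n$ levels, and keep each edge independently with probability $1/d$. Let $\mathcal K$ be the cluster of the root. Let $v_0,\dots,v_T$ be the depth-first tour of the complete tree, traversing each edge twice. Let $x_t$ be the deepest vertex of $\mathcal K$ on the path from the root to $v_t$.

This is a Markov chain. Its only random steps occur when $x_{t-1}=v_{t-1}$ and the tour descends, and then $x_t=v_t$ with probability $1/d$. Charge $1$ when the tour first visits a vertex of $\mathcal K$, so that $C=|\mathcal K|$.

**Proposition 3 (Percolation Example).** *Let $\eta$ be sufficiently large and $n=5\lfloor\eta^{2/3}\rfloor$. For all sufficiently large $d$,*
$$R_2\le13n^2\qquad\text{and}\qquad\mathrm{CVaR}_\alpha(C)\ge c'n^2\ln\eta,$$
*where $c'>0$ is absolute.*

The obstruction occurs where the cluster branches. There a test must distinguish three situations: it has seen no branch, one branch, or both. With two states, two of these are confused, and a branch can be deleted without the test noticing.

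## 4 Counting with Three Guesses

We now show that three values suffice for counting in every acyclic chain.

Let $V$ be a finite linearly ordered set. A *marked path* $\omega$ is a sequence $z_1<\dots<z_r$, with $r\ge1$, together with a flag $b_i\in\{0,1\}$ on each step. Flagged steps are *marks*, and $N$ is their number. The marks cut $\omega$ into *phases*, indexed $0,\dots,N$.

A *marked chain* is a finite measure on marked paths of the product form
$$\nu(\omega)=p(z_1)\prod_{i<r}p(z_i,z_{i+1},b_i)\,p'(z_r).$$
Such a measure is Markov in both directions. We write $\nu[f]=\sum_\omega\nu(\omega)f(\omega)$.

A *list assignment* gives each vertex $z$ a set $\mathsf L(z)$ of at most three integers. It *fits* $\omega$ if, for every $z$ on $\omega$, the index of the phase containing $z$ belongs to $\mathsf L(z)$. Along such a path, three memory states suffice to know the exact count.

**Theorem 4 (Counting).** *There is an absolute constant $c_0$ with the following property. Every marked chain $\nu$ has a random list assignment, independent of the path, such that $\Gamma(\omega)=-\ln\Pr(\mathsf L\text{ fits }\omega)$ satisfies*
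$$\nu[\Gamma\,\mathbf 1_{N\ge1}]\le c_0\,\nu[N].$$

The bound does not involve the number of unmarked steps. An adversary can therefore condition on a fit, and pay for it from its budget at a constant rate per mark.

The proof uses a partition of $V$. The *trace* of a path on $W\subseteq V$ keeps its vertices in $W$, and flags a step between two of them if the original segment contains a mark. The phases of the trace correspond to the original phases that meet $W$. Traces of the paths meeting $W$ again form a marked chain, as one sees by summing over excursions outside $W$.

**Lemma 5 (Partition).** *There is an absolute $\Lambda_0\ge1$ such that, for every $\Lambda\ge\Lambda_0$ and every marked chain $\nu$, the set $V$ has a partition into cells $U_1,\dots,U_n$ with*
$$\sum_{i<n}\nu(\omega\text{ meets }U_i)\le8\Lambda^{7/3}\nu[N],\qquad\sum_{i\le n}\nu[s_i\Lambda^{s_i-3}]\le32\Lambda^{-1/2}\nu[N].$$
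*Here the* span *$s_i$ is the number of marks, in the trace on $U_i\cup\dots\cup U_n$, between the first and last visits to $U_i$. It is $0$ if there is no visit.*

Thus a path meets few cells, and it rarely meets one cell in four phases. The rare exceptions are handled recursively. Applying the lemma at every scale lets us guess the counts with a constant number of bits per mark.

To deduce Theorem 1(3), we place marks at a rate proportional to the cost. Three states count them, and the fourth records that counting has not begun or has finished.

## 5 Conclusion

For finite-horizon chains with nonnegative costs, CVaR can overstate the effect of budgeted Markov modeling errors by the full factor $\eta$. One bit of memory reduces the worst-case factor to order $\log\eta$, and two bits make it constant.

We have not determined whether three memory states suffice, or whether $\rho_m(\eta)\to1$ uniformly in $\eta$ as $m\to\infty$. Our constant-factor adversaries use their knowledge of time, as the model of [3] permits, and we make no such claim for stationary perturbations.

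## A Proofs of Theoretical Results

### A.1 Proof of Lemma 2

(1) Let the memory keep running after a rejection. Give step $t$ the weight $g_t=\theta$ if it rejects, and $g_t=1$ otherwise. Then $\varphi_\theta=\prod_tg_t\ge\varphi$. By continuity, choose $\theta\in[0,1]$ with $\mathbb E\varphi_\theta=\max\{\alpha,\mathbb E\varphi\}$.

We apply Doob's transform. Let $y_t(x,s)=\mathbb E[\prod_{u>t}g_u\mid x_t=x,s_t=s]$. Put $\delta_t=g_ty_t/y_{t-1}$, or $\delta_t=1$ if $y_{t-1}=0$. The perturbed kernels are stochastic, and $\prod_t\delta_t=\varphi_\theta/\mathbb E\varphi_\theta\le\eta$. Hence $\mathbb E[\varphi C]\le\mathbb E[\varphi_\theta C]\le R_m\mathbb E\varphi_\theta$.

(2) Let $M_t(x,s)\ge1$ be the maximum of $\prod_{u>t}\delta_u$ over continuations of positive probability. Then $g_t=\delta_tM_t/M_{t-1}\le1$ and $\prod_t\delta_t=M_0\prod_tg_t$, with $M_0\le\eta$. Declare each tuple $(t,s_{t-1},x_{t-1},x_t)$ rejecting with probability $1-g_t$, independently. The average of the resulting tests is $\prod_tg_t$. ∎

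### A.2 Proof of Proposition 3

Write $S=|\mathcal K|$, and let $H$ be the number of levels that $\mathcal K$ reaches. We first show that every two-state test satisfies
$$\mathbb E[\varphi S^2]\le12n^2\,\mathbb E[\varphi S]+2n^2\,\mathbb EH+\frac{4n^3}{d-1}.\tag{2}$$

**Forks.** Let $S_a$ be the size of the subtree of $\mathcal K$ at $a$. Let $\mathcal K^a$ be the cluster with that subtree deleted. A *fork* is a pair of siblings $a,b\in\mathcal K$, with $a$ toured first. Write $v$ for their parent, and $\mathcal K^{ab}$ for the cluster with both subtrees deleted. Separating pairs of vertices according to whether one is an ancestor of the other gives
$$S^2\le2nS+2\sum_{\text{forks}}S_aS_b.\tag{3}$$
A subtree has mean size at most $n$. So, for a fixed cluster $\mathcal K'$ and a vertex $a\notin\mathcal K'$ whose parent is in $\mathcal K'$,
$$\sum_{\mathcal K\ni a:\ \mathcal K^a=\mathcal K'}\mathbb P(\mathcal K)S_a\le\mathbb P(\mathcal K')\frac n{d-1}.\tag{4}$$

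Fix an accepted cluster and one of its forks. Let $t^-$ and $t^+$ be the times at $v$ just before and just after the tour of $b$. At least one of the following holds:

- **(A)** $\mathcal K^{ab}$ is rejected by time $t^+$.
- **(B)** $\mathcal K^b$ is rejected in $(t^-,t^+]$, or the memories on $\mathcal K^b$ and $\mathcal K^{ab}$ differ at $t^-$ and agree at $t^+$.
- **(C)** One of $\mathcal K^a,\mathcal K^b,\mathcal K^{ab}$ is accepted.

Indeed, suppose (A) and (B) fail. Then none of $\mathcal K,\mathcal K^b,\mathcal K^{ab}$ is rejected by $t^+$. Two of them have the same memory at $t^+$, and all three trajectories agree from then on. If one of the two is $\mathcal K$, the other is accepted.

Otherwise, $\mathcal K^b$ and $\mathcal K^{ab}$ have the same memory already at $t^-$. Up to $t^-$, their runs are those of $\mathcal K$ and $\mathcal K^a$. These last two trajectories agree from $t^-$ on, so $\mathcal K^a$ is accepted.

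**Summation.** We bound the contribution of each case to $\mathbb E[\varphi\sum_{\text{forks}}S_aS_b]$. We use (4), together with $\sum_aS_a\le nS$, $\ d/(d-1)\le2$ and $\binom d2\le(d-1)^2$.

- In (A), the first rejection of $\mathcal K^{ab}$ occurs while the tour is in the subtree of $v$, since $\mathcal K$ is accepted. Given $\mathcal K^{ab}$, this leaves at most $H(\mathcal K^{ab})$ choices of $v$. The contribution is at most $n^2\mathbb EH$.
- In (B), given $\mathcal K^b$ and $a$, there are at most two choices of $b$. This is because a run has only one first rejection, and two runs on the same remaining input merge only once. The contribution is at most $2n^3/(d-1)$.
- In (C), accepted clusters $\mathcal K^a$ contribute at most $2n^2\mathbb E[\varphi S]$, and so do accepted clusters $\mathcal K^b$. Accepted clusters $\mathcal K^{ab}$ contribute at most $n^2\mathbb E[\varphi S]$.

Together with (3), this proves (2).

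**The robust cost.** As $d\to\infty$, the generation sizes converge in law to a Galton–Watson process $Z_g$ with Poisson(1) offspring. The theorems of Kolmogorov and Yaglom [1, Chapter I.9] give
$$g\,\mathbb P(Z_g>0)\to2,\qquad g\,\mathbb P(Z_g\ge g)\to2e^{-2}.$$
In particular, $\mathbb EH=O(\log n)$ for large $d$. Since $\eta=O(n^{3/2})$, Lemma 2(2) and (2) show that, for large $\eta$ and $d$, every two-state perturbation satisfies
$$(\hat{\mathbb E}S)^2\le\hat{\mathbb E}S^2\le12n^2\,\hat{\mathbb E}S+n^4.$$
Hence $R_2\le13n^2$.

**The CVaR.** Let $c_1=\inf_{g\ge1}g\,\mathbb P(Z_g\ge g)>0$. For $y\ge g\ge6$, a population of $y$ individuals reaches size $2y$ after $g$ generations with probability at least $e^{-c_2y/g}$, for an absolute $c_2>0$. To see this, split it into $\lceil2y/g\rceil\le3y/g$ groups of size at least $g/6$. Each group has at least $g$ descendants in that generation with probability at least $1-e^{-c_1/6}$.

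Put $h=n/5$, and let $J$ be the largest integer with $3c_22^J\le\frac14\ln h$. First require $Z_h\ge h$. Then, for $j=0,\dots,J-1$, double from $2^jh$ to $2^{j+1}h$ in $\lceil h2^{-(J-j)/2}\rceil$ generations. For large $h$, the doublings take at most $3h$ generations. They all succeed with probability at least $e^{-3c_22^J}\ge h^{-1/4}$.

By Kolmogorov's maximal inequality, the population then stays at or above $2^{J-1}h$ for $h$ generations with probability at least $1-4/2^J\ge1/2$. Thus $S\ge2^{J-1}h^2$ with probability at least
$$\tfrac12c_1h^{-5/4}>h^{-3/2}\ge\alpha.$$
The strict inequality persists for large $d$. Therefore $\mathrm{CVaR}_\alpha(C)\ge2^{J-1}h^2=\Omega(n^2\ln\eta)$. ∎

### A.3 Proof of Lemma 5

Put $\varepsilon=\Lambda^{-7/6}$. For a mark $e$, let $\mu(e)$ be the mass of the paths using it. We ignore vertices and marks of mass zero. For an interval $I$ of $V$, define an operator $G_I$ on $L^2(\mu)$ by
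$$\langle f,G_Ig\rangle=\nu\Big[\sum f(e)g(e')\Big],$$
where the sum is over consecutive marks $e,e'$ of the path whose intervening phase lies in $I$.

Thus $G_I\mathbf 1_B(e)$ is the conditional probability, given $e$, that the next phase lies in $I$ and ends with a mark in $B$. The adjoint has the same meaning backwards. In particular, $\langle\mathbf 1_A,G_I\mathbf 1_B\rangle\le\min\{\mu(A),\mu(B)\}$.

Call $I$ *dense* if $\langle\mathbf 1_A,G_I\mathbf 1_B\rangle>\varepsilon\sqrt{\mu(A)\mu(B)}$ for some sets of marks $A,B$.

**Step 1: if $I$ is not dense, then $\|G_I\|\le1/(2\Lambda)$.** We use a dyadic argument in the style of Bilu and Linial [2]. For nonnegative unit vectors $f,g$, let $A_i=\{2^{i-1}<f\le2^i\}$ and $B_j=\{2^{j-1}<g\le2^j\}$. Then
$$2^{i+j}\langle\mathbf 1_{A_i},G_I\mathbf 1_{B_j}\rangle\le\min\{\varepsilon,2^{-|i-j|}\}\big(4^i\mu(A_i)+4^j\mu(B_j)\big).$$
Summing gives $\|G_I\|\le8\sum_{k\in\mathbb Z}\min\{\varepsilon,2^{-|k|}\}=O(\varepsilon\log(1/\varepsilon))$. This is at most $1/(2\Lambda)$ for large $\Lambda$.

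If $V$ itself is not dense, take it as the only cell. Then $s=N$, and for $j\ge1$,
$$\nu(N=j)\le\langle1,G_V^{j-1}1\rangle\le(2\Lambda)^{1-j}\nu[N].$$
So $\nu[s\Lambda^{s-3}]\le4\Lambda^{-2}\nu[N]$, and the lemma holds.

**Step 2: choosing a cell.** Otherwise, take a minimal dense interval $I=[x,y]$, with witnesses $A,B$. Put $D=\langle\mathbf 1_A,G_I\mathbf 1_B\rangle$, so that $\mu(A)\mu(B)\le D^2/\varepsilon^2$.

Given a visit to $z$, let $f^+(z)$ be the probability that the rest of its phase lies in $I$ and ends with a mark in $B$. Let $f^-(z)$ be the probability that the earlier part of its phase lies in $I$ and begins with a mark in $A$. Define
$$U=\Big\{z\in I:\ f^+(z)\ge\frac D{4\mu(A)},\quad f^-(z)\ge\frac D{4\mu(B)}\Big\}.$$

Consider the phases counted by $D$. Stop a phase that begins in $A$ at its first vertex violating the condition on $f^+$. This shows that the counted phases with such a vertex have mass at most $D/4$. The same argument, run backwards, applies to $f^-$.

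So phases of mass at least $D/2$ lie inside $U$ and between two marks. Each of them disappears in the trace on $V\setminus U$. Passing to this trace therefore lowers $\nu[N]$ by some amount $\Delta\ge D/2$.

Stopping at the first visit to $U$ gives $\nu(\omega\text{ meets }U)\cdot D/(4\mu(A))\le\mu(B)$. Hence
$$\nu(\omega\text{ meets }U)\le4D/\varepsilon^2\le8\Lambda^{7/3}\Delta.\tag{5}$$

**Step 3: the span.** For a mark $e$ with both ends in $I$, let $u(e)$ and $v(e)$ be the conditional probabilities that the phases before and after $e$, respectively, meet $U$. Set both to zero for other marks.

Running backwards from $e$ to the first vertex of $U$ in the preceding phase gives
$$u\cdot\frac D{4\mu(B)}\le G_{[x,y)}^*\mathbf 1_A.$$
Likewise, $v\cdot D/(4\mu(A))\le G_{(x,y]}\mathbf 1_B$. Proper subintervals of $I$ are not dense, so Step 1 yields
$$\|u\|\,\|v\|\le\frac{4(\mu(A)\mu(B))^{3/2}}{D^2\Lambda^2}\le\frac{4D}{\varepsilon^3\Lambda^2}=4\Lambda^{3/2}D.$$

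If the span $s$ of $U$ equals $j\ge1$, the $j-1$ phases between its $j$ marks lie in $(x,y)$. By the Markov property,
$$\nu(s=j)\le\langle u,G_{(x,y)}^{j-1}v\rangle\le(2\Lambda)^{1-j}\|u\|\,\|v\|.$$
Since $\sum_jj2^{1-j}=4$,
$$\nu[s\Lambda^{s-3}]\le4\Lambda^{-2}\|u\|\,\|v\|\le32\Lambda^{-1/2}\Delta.\tag{6}$$

Take $U_1=U$, which is nonempty, and continue by induction with the trace on $V\setminus U$. The bounds (5) and (6) telescope. ∎

### A.4 Proof of Theorem 4

Fix a finite ordered set $V_0$. Call $c$ *admissible* if the theorem holds with constant $c$ for all marked chains on subsets of $V_0$. Independent uniform singleton lists in $\{0,\dots,|V_0|-1\}$ show that $|V_0|\ln|V_0|$ is admissible.

We prove that if $c$ is admissible, then so is $C_1+c/2$, for an absolute $C_1$. Iteration then gives $c_0=2C_1+1$. The plan is to describe a path by a few records, guess the records at random, and decode the lists from the guesses.

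**Step 1: scales.** Give each mark of the path an independent *height* $h\ge0$, with $\Pr(h\ge k)=2^{-k}$. Below, $\mathsf E$ denotes integration over both $\nu$ and the heights.

Keeping only the marks of height at least $k$ gives a marked chain with total mark mass $2^{-k}\nu[N]$. Call its phases *$k$-phases*. Apply Lemma 5 to it with $\Lambda_k=\Lambda_*2^{k/3}$, and call the resulting cells *$k$-cells*. Here $\Lambda_*\ge\Lambda_0$ is an absolute constant chosen so that
$$\sum_{k\ge0}32\Lambda_k^{-1/2}\le\tfrac12.$$

Consider a path with $N\ge1$ and maximum height $H$. It has a single $(H+1)$-phase. For $k\le H$, call a $k$-cell met by the path *good* if its span is at most $2$, and *bad* otherwise. A good cell meets at most three $k$-phases.

**Step 2: colors.** The $k$-phases can be colored with five colors so that phases meeting a common good $k$-cell have different colors.

To do so, process the phases in decreasing order of the largest index of a $k$-cell that they meet. Avoid the colors of the two nearest already colored phases on each side. Suppose two phases meet a good cell $U_i$. At most one phase between them meets $U_i\cup\dots\cup U_n$. So when the second of the two is colored, the first is among those avoided.

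**Step 3: chains for the bad cells.** For a $k$-cell $U$ with span $s_U$, let $N_U$ be the number of marks in the trace of the *original* path on $U$. Let $\nu_U$ be the measure of this trace after weighting paths by $\Lambda_k^{s_U-3}$ and averaging over the heights.

The span is a sum over the segments between consecutive visits to $U$, so $\nu_U$ is a marked chain. The weight is at least $1$ whenever $U$ is bad, and in that case $N_U\ge1$.

For a fixed path, the mean of $s_U$ over the heights is at least $2^{-k}N_U$. Also, $s_U$ and $\Lambda_k^{s_U}$ are nonnegatively correlated. Lemma 5 therefore gives
$$\sum_{k\text{-cells }U}\nu_U[N]\le2^k\sum_{k\text{-cells }U}\mathsf E[s_U\Lambda_k^{s_U-3}]\le32\Lambda_k^{-1/2}\nu[N].\tag{7}$$
Let $\mathsf L_U$ be a random list assignment for $\nu_U$ with the admissible constant $c$.

**Step 4: records.** The *global record* lists the heights of the marks in order. It determines every $k$-phase as an interval of indices in $\{0,\dots,N\}$.

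The *level-$k$ address* of a $k$-phase or a $0$-phase has two parts. The first is the color of the $(k+1)$-phase containing it. The second is its rank, inside that $(k+1)$-phase, among phases of its own level.

Each $k$-cell met by the path, for $k\le H$, has a record stating whether it is good or bad, followed by these data:

- For a good cell, the color and level-$k$ address of each of the at most three $k$-phases meeting it.
- For a bad cell, the level-$k$ addresses of the $N_U+1$ zero-level phases meeting it, in order.

Write records as sequences $(a_1,\dots,a_r)$ of positive integers. Guess the global record and a record for every cell, giving such a sequence the probability
$$2^{-r-1}\prod_i\frac1{a_i(a_i+1)}.$$
The *price* of a record, meaning minus the logarithm of this probability, is $O(1+\sum_i\ln(1+a_i))$. All guesses and all the $\mathsf L_U$ are drawn independently.

**Step 5: decoding.** To compute $\mathsf L(z)$ from the guesses, maintain a table mapping colors to phases. At level $H+1$, every color maps to the unique phase. For $k=H,\dots,0$, read the record of the $k$-cell $U$ containing $z$.

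- If it says good, decode its addresses using the current table. The new table maps each listed color to the decoded $k$-phase. After level $0$, output the at most three entries.
- If it says bad, decode the addresses in the positions $\mathsf L_U(z)$, numbered from $0$. Output them and stop.

Undefined entries are dropped, and a malformed record produces the empty list.

Suppose all records of a path are guessed correctly, and $\mathsf L_U$ fits its trace for every bad $U$. Let $z$ lie on the path. By Step 2 and induction, each table maps the color of the true phase of $z$ to that phase. Other entries may be wrong, but they cannot overwrite this one. Hence $\mathsf L$ fits the path.

Consequently, for every choice of heights, $\Gamma(\omega)$ is at most the total price of the records plus the sum of $-\ln\Pr(\mathsf L_U\text{ fits the trace})$ over the bad cells.

**Step 6: the total price.** We integrate this bound over paths with $N\ge1$ and over the heights.

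*Global record.* It contributes $O(\nu[N])$.

*Good cells.* Condition on the path and on which marks have height at least $k$. This determines the good $k$-cells and the phases meeting them. The rank of a given $k$-phase in its $(k+1)$-phase then has mean at most $2$, so each good record has mean price $O(1)$. The last $k$-cell needs a record only if $H\ge k$, an event of mass at most $2^{-k}\nu[N]$. By Lemma 5, the total is
$$O\Big(\sum_k(8\Lambda_k^{7/3}+1)2^{-k}\nu[N]\Big)=O\Big(\sum_k2^{-2k/9}\nu[N]\Big)=O(\nu[N]).$$

*Bad cells.* Fix the path. The rank of a given $0$-phase in its $(k+1)$-phase has mean at most $2^{k+1}$ and is nonincreasing in the heights. The event that $U$ is bad is increasing in the heights. Harris's inequality [7] says that an increasing and a decreasing function of independent variables are nonpositively correlated. Conditional on badness, each address therefore has mean price $O(k+1)$. There are at most $2N_U$ addresses. By (7), the total is
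$$O\Big(\sum_k(k+1)\Lambda_k^{-1/2}\nu[N]\Big)=O(\nu[N]).$$

*Recursive assignments.* By Step 3 and (7), they contribute at most $c\sum_k\sum_U\nu_U[N]\le\frac c2\nu[N]$.

The sum is at most $(C_1+c/2)\nu[N]$, as required. ∎

### A.5 Proof of Theorem 1

**Part 1.** The upper bound was noted in Section 2.2. For the lower bound, let the chain be $0$ at even times and an independent Bernoulli($p$) variable at each of $n$ odd times, with $0<p<1$ and $np\le\alpha$. Let $C$ count the successes. Then $\mathrm{CVaR}_\alpha(C)=\eta np$.

Suppose a memoryless perturbation multiplies the $i$th success probability by $\delta_i$. Consider the trajectory that succeeds exactly where $\delta_i>1$. Its failures have multipliers at least $1$, so $\prod_i\max\{1,\delta_i\}\le\eta$. It follows that $\sum_i(\delta_i-1)^+\le\eta-1$, and so $R_1\le p(n+\eta-1)$.

The ratio is at least $\eta n/(n+\eta-1)$, which tends to $\eta$. For $\eta>1$, two trials already contradict the memoryless identity.

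**Part 2.** The lower bound follows from Proposition 3 for large $\eta$, and from $\rho_2\ge1$ otherwise.

For the upper bound we use the classical argument behind Khas'minskii's lemma. Write $R=R_2$. Let $B$ be the set of nodes from which the expected remaining cost, including the current cost, exceeds $R$. Hitting $B$ is a two-state test, and conditional on it the mean cost exceeds $R$. Lemma 2(1) forces $\mathbb P(\text{hit }B)<\alpha$, and then gives $\mathbb E[C;\text{hit }B]\le\alpha R$.

Let $C'$ be the cost incurred strictly before hitting $B$, and let $\pi(w)=\mathbb E(C'-w)^+$. Stopping when its partial sum first exceeds $w\ge0$ gives
$$\pi(w)\le R\,\mathbb P(C'>w)=-R\,\pi'(w)\quad\text{almost everywhere}.$$
Since $\pi(0)\le R$, we get $\pi(w)\le Re^{-w/R}$. Finally, $C\le C'+C\mathbf 1_{\text{hit }B}$. Taking $w=R\ln\eta$ in (1) gives $\mathrm{CVaR}_\alpha(C)\le(2+\ln\eta)R$.

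**Part 3.** Scale the costs so that $R_4=1$. By Lemma 2(1), every average $\varphi$ of four-state tests satisfies
$$\mathbb E[\varphi(C-1)]\le\alpha.\tag{8}$$
Put $\kappa=48(1+c_0)$, and fix an absolute $a\ge1$ with $(4e/a)^{1/2}\le e^{-\kappa}/96$. Let $\lambda\ge1$ and $M=a\lambda$.

*Step 1: a capped exponential tilt.* We define $\ell(z)\in[0,\lambda c(z)]$ backwards in time. Let $P_z$ be the law of the trajectory from $z$ onwards. Let $L$ be the sum of $\ell$ along it, including $z$, and let $Q_z\propto e^LP_z$. The law $Q_z$ does not depend on $\ell(z)$.

Choose the largest $\ell(z)\le\lambda c(z)$ for which $Q_z[L]\le M$. The value $0$ is feasible, since it makes $Q_z[L]$ an average of the corresponding means at the successors of $z$. Put
$$B_\lambda^+=\{z:\ell(z)<\lambda c(z)\}.$$
On this set, $Q_z[L]=M$.

At every node, Jensen's inequality gives $1/P_z[e^L]=Q_z[e^{-L}]\ge e^{-M}$. Writing $C^+$ for the cost from $z$ onwards, we obtain
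$$P_z\big[e^{\lambda C^+};\text{ avoid }B_\lambda^+\big]\le e^{a\lambda}.\tag{9}$$
Apply the same construction to the time-reversed chain. This gives a set $B_\lambda^-$ and the analogue of (9) for the cost $C^-$ up to and including $z$. Let $B_\lambda=B_\lambda^+\cup B_\lambda^-$.

*Step 2: these sets are rarely hit.* We claim that
$$\mathbb P(\text{hit }B_\lambda)\le96\,\alpha\,e^{\kappa a\lambda}.\tag{10}$$

Let $\beta=\mathbb P(\text{hit }B_\lambda^+)$, and assume $\beta>0$. Let $Q$ be the mixture of the $Q_z$, with $z$ distributed as the first hit, given that there is one. Then $Q[L]=M$. Since the conditional mean of the remaining sum never exceeds $M$, we also have $Q[L^2]\le2M^2$.

Order the nodes by time. Replace each node $z$ by a string of $\lceil M\rceil$ steps, and mark each step independently with probability $\ell(z)/\lceil M\rceil\le1$. This turns $Q$ into a marked chain, with $Q[N]=M$ and $Q[N^2]\le3M^2$. The Paley–Zygmund inequality gives $Q(N\ge M/2)\ge1/12$.

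Apply Theorem 4 to this chain. By Markov's inequality, the event
$$\mathcal G=\{N\ge M/2,\ \ L\le48M,\ \ \Gamma\le48c_0M\}$$
has $Q(\mathcal G)\ge\frac1{12}-\frac1{48}-\frac1{48}=\frac1{24}$.

Draw the lists and the marks at all nodes in advance, and consider the following test. It waits in one memory state until it hits $B_\lambda^+$. From that node on, it counts marks. It uses the other three states to store the position of the count in the list at the end of the current node's string, and rejects if the count is absent from that list. It accepts at the end if it has hit $B_\lambda^+$ and counted at least $M/2$ marks.

Let $\varphi$ be the average of these tests. Since $P_z\ge e^{-L}Q_z$,
$$\mathbb E\varphi\ge\beta\,Q[e^{-L-\Gamma};\mathcal G]\ge\beta e^{-\kappa M}/24.$$
On a trajectory with $C\le2$, the number of marks is a sum of independent Bernoulli variables with mean at most $2\lambda$. Chernoff's bound gives
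$$\mathbb E[\varphi;C\le2]\le\beta(4e/a)^{M/2}\le\beta e^{-\kappa M}/96.$$
By (8),
$$\alpha\ge\mathbb E\varphi-2\,\mathbb E[\varphi;C\le2]\ge\beta e^{-\kappa M}/48.$$

For $B_\lambda^-$, mix the reversed tilted laws over the *last* hit. Given that the last hit is $z$, the earlier trajectory has its ordinary conditional law given $z$. Read forwards, the mixture is again of product form, so Theorem 4 and the same moment bounds apply.

The test now counts from time $0$, using three states. At the first node of $B_\lambda^-$ where the count is at least $M/2$, it moves to an absorbing fourth state, and it accepts only if it gets there. It accepts whenever the lists fit the segment up to the last hit and that segment has at least $M/2$ marks. Acceptance requires a hit and $M/2$ marks. Both estimates above therefore hold again, which proves (10).

*Step 3: summing over scales.* Let $w=a+2\kappa a+1$, and let $\lambda$ range over $1,2,4,\dots$.

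Consider the trajectories that hit $B_{2\lambda}$ and avoid $B_\lambda$. Their cost is at most the cost $C^+$ from the first hit of $B_{2\lambda}$ onwards, plus the cost $C^-$ up to the last hit. We use
$$(C-2w)^+\le e^{\lambda(C^+-w)}+e^{\lambda(C^--w)}.$$
Condition on the first hit for the first term, and on the last hit for the second. By (9), its reversed analogue and (10), these trajectories contribute at most
$$2\cdot96\,\alpha\,e^{2\kappa a\lambda}e^{a\lambda-\lambda w}=192\,\alpha\,e^{-\lambda}$$
to $\mathbb E(C-2w)^+$. The sum over $\lambda$ is at most $192\alpha$.

Trajectories that hit $B_1$ contribute at most $96\,\alpha\,e^{\kappa a}$, by Lemma 2(1) and (10). A trajectory of positive probability that avoids every $B_\lambda$ has $C\le a$, by letting $\lambda\to\infty$ in (9) at the initial node. It contributes nothing.

These cases cover all trajectories, so (1) gives
$$\mathrm{CVaR}_\alpha(C)\le2w+192+96e^{\kappa a}=:K.\qquad∎$$
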